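# COUNTING THE MATRICES ON WHICH THE HEBBIAN RULE FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hebbian rule, with its diagonal kept, is applied once to each row of the $m\times n$ sign matrix from which it was built. We count the matrices for which at least a fixed fraction $q$ of the entries come out wrong, as $\min(m,n)\to\infty$. For $1/2<q<1$ their number is $\exp[mn\mathcal H(q)+o(mn)]$, with $\mathcal H$ the entropy function. When $m/n$ converges in $[0,\infty]$ and $q$ lies strictly between the limiting mean error and $1/2$, their proportion is $\exp\{-(c+o(1))[mn(m+n)^2]^{1/3}\}$, with an explicit $c>0$. We also construct matrices in which the rule inverts all but a vanishing fraction of the entries.

**Keywords:** counting methods, Hebbian rule, large deviations, polynomial method, singular values.

## 1. Introduction

The Hebbian rule has mostly been studied for typical sets of stored words$^{1-5}$. Let $X$ be an $m\times n$ matrix over $U=\{+1,-1\}$, with entry $X_r^s$ in row $r$ and column $s$, and put $H=X^TX$. The rule sends a word $u$ to $\operatorname{sgn}(uH)$, with $\operatorname{sgn}(0)=0$. Its action on the stored words is therefore given by the signs of
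$$Y=XH=XX^TX .$$
Call an entry *preserved* if $X_r^sY_r^s>0$, *wrong* if $X_r^sY_r^s\le0$, and *inverted* if $X_r^sY_r^s<0$. Let $\operatorname{err}(X)$ be the fraction of wrong entries.

Piret$^3$ found the exact distribution of one entry of $Y$. He deduced that, however large $m/n$ may be, the mean of $\operatorname{err}(X)$ is asymptotically at most $0.027$. We ask how much worse than this mean a matrix can be, and how many bad matrices there are.

Let $F(q)$ be the fraction of matrices with $\operatorname{err}(X)\ge q$. Fix $q$ and let $\min(m,n)\to\infty$. We show that the largest value of $\operatorname{err}(X)$ tends to $1$, and that
$$-\log F(q)\sim mn\,[\log 2-\mathcal H(q)],\qquad 1/2<q<1. \tag{1}$$
This is the rate that one would obtain by replacing the rule with coin tosses. If $m/n$ also converges in $[0,\infty]$, the mean error has a limit $q_0$, and
$$-\log F(q)\sim\tfrac12\left[\Lambda(q)\,mn(m+n)^2\right]^{1/3},\qquad q_0<q<1/2, \tag{2}$$
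where $\Lambda$ is given by (6). For square matrices, the order of $-\log F(q)$ thus jumps from $n^{4/3}$ to $n^2$ as $q$ crosses $1/2$.

The closest work that we know is that of Rocchi, Saad and Tantari$^5$, who follow Folli, Leonetti and Ruocco$^4$ in keeping the diagonal. They compute a large deviation function for the errors in one word by treating these errors as independent. For the whole matrix, independence would give the order $mn$ in (2), which is incorrect.

Several ideas are borrowed. The polynomial argument in Sec. 4 is the one used by Samei et al.$^6$ to prove a Sauer bound for teaching sets. Augeri$^7$ obtained the large deviations of the trace of the $d$th power of a symmetric sign matrix, at speed $n^{1+2/d}$, by isolating the large eigenvalues and shifting the mean; see also Guionnet and Husson$^8$. We follow that plan for (2). However, $\operatorname{err}(X)$ is not a function of the spectrum, and Lemma 7 is needed to connect the two. The concave envelope of Sec. 2 plays a role like that of the convex minorant of Lubetzky and Zhao$^9$.

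Section 2 collects facts about the entries of $Y$. The worst matrices are studied in Sec. 3, and (1) and (2) are proved in Secs 4 and 5. We write $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$, with natural logarithms, and
$$N=m+n,\qquad l=\min(m,n),\qquad\text{so that}\quad lN/2\le mn\le lN .$$
Limits are taken for $l\to\infty$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\sigma_1\ge\dots\ge\sigma_l$ are the singular values of $X$. Finally, $P$ denotes a fraction of all $m\times n$ matrices over $U$.

## 2. Distribution of the entries of $XH$

Separating the terms that involve row $r$ or column $s$ only, we have
$$Y_r^s=(N-1)X_r^s+W_r^s,\qquad W_r^s=\sum_{i\ne r}\sum_{j\ne s}X_r^jX_i^jX_i^s. \tag{3}$$
For uniform $X$, given row $r$ and column $s$, the quantity $W_r^s$ is a sum of $(m-1)(n-1)$ independent uniform signs. This is Theorem 1 of Piret$^3$.

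Suppose that
$$l\to\infty,\qquad \sqrt{mn}/N\to\nu . \tag{4}$$
Then $0\le\nu\le1/2$. If $m/n\to\alpha$ we have $\nu=\sqrt\alpha/(1+\alpha)$, and $\nu=0$ covers both $m=o(n)$ and $n=o(m)$.

Let $Z$ be a standard normal variable, with distribution function $\Phi$, and let $\xi$ be an independent uniform sign. By (3), $X_r^sY_r^s/N$ is independent of $X_r^s$ and tends in law to $1+\nu Z$. The effect of adding a fixed disturbance $tN$ to $Y_r^s$ is measured by
$$g(t)=\Pr(1+\nu Z+\xi t\le0).$$
We put $q_0=g(0)$, which is the limit of the mean error.

For $\nu>0$ we have
$$g(t)=\tfrac12\Phi\Big(\frac{t-1}{\nu}\Big)+\tfrac12\Phi\Big(\frac{-t-1}{\nu}\Big).$$
The derivative of $G(x)=g(\sqrt x)$ is a positive constant times
$$e^{-x/2\nu^2}\,\frac{\sinh(\sqrt x/\nu^2)}{\sqrt x/\nu^2}=e^{-x/2\nu^2}\prod_{j\ge1}\Big(1+\frac{x}{\pi^2j^2\nu^4}\Big).$$
The logarithm of this expression is strictly concave and tends to $-\infty$. Its slope at zero is $1/(6\nu^4)-1/(2\nu^2)>0$. Hence $G$ increases from $q_0$ to $1/2$ and is first convex, then concave.

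The function $xG'(x)-G(x)+q_0$ vanishes at zero, has derivative $xG''(x)$ and tends to $q_0-1/2<0$. It therefore has exactly one positive zero $t_*^2$, which lies in the concave part of $G$. The number $t_*$ maximizes $[g(t)-q_0]/t^2$, and the chord of $G$ over $[0,t_*^2]$ is tangent to $G$ at $t_*^2$.

For $\nu=0$, $g(t)$ is $0$ when $|t|<1$ and $1/2$ otherwise. The same ratio is then maximized by $t_*=1$.

In both cases put $q_*=g(t_*)$ and
$$\Gamma(x)=\begin{cases}q_0+(q_*-q_0)\,x/t_*^2,&0\le x\le t_*^2,\\ g(\sqrt x),&x\ge t_*^2.\end{cases} \tag{5}$$
This function is concave and nondecreasing, and $g(t)\le\Gamma(t^2)\le1/2$. For $q_0<q<1/2$, the inequality $\Gamma(x)\ge q$ is equivalent to $x\ge\Lambda(q)$, where $\Lambda$ is the continuous function
$$\Lambda(q)=\begin{cases}t_*^2\,(q-q_0)/(q_*-q_0),&q\le q_*,\\ [g^{-1}(q)]^2,&q>q_*.\end{cases} \tag{6}$$
Taking $t=t_*$ in the first case and $\lambda=1$ in the second, we find $\lambda\in(0,1]$ and $t\ge t_*$ such that
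$$\lambda t^2=\Lambda(q),\qquad(1-\lambda)q_0+\lambda g(t)=q. \tag{7}$$

**Lemma 1:** Assume (4) and fix $\delta>0$. There is an $\varepsilon>0$ such that, for $l$ large enough and all real $t$,
$$P\big[X_r^s(Y_r^s/N+t)\le2\varepsilon\big]\le\Gamma(t^2)+\delta/2 .$$

**Proof:** For $\nu>0$, the distribution function of $X_r^sY_r^s/N$ converges uniformly. The left-hand side is thus at most $g(t)+2\varepsilon/(\nu\sqrt{2\pi})+o(1)$, uniformly in $t$.

For $\nu=0$, take $\varepsilon<1/3$. Outside a fraction $o(1)$ of the matrices we have $X_r^sY_r^s/N\ge1-\varepsilon$, and the event then requires $X_r^st\le-(1-3\varepsilon)$. This is impossible if $|t|<1-3\varepsilon$. Otherwise it has probability $1/2\le\Gamma(t^2)+3\varepsilon$. $\square$

Our lower bounds on $F(q)$ use the classical change of measure. Let $M$ be a real $m\times n$ matrix with $|M_r^s|\le\theta$ for a fixed $\theta<1$. Let $Q$ be the law under which the $X_r^s$ are independent signs with means $M_r^s$, and put
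$$\Delta=\sum_{r,s}\Big[\log2-\mathcal H\Big(\frac{1+M_r^s}2\Big)\Big].$$
Each term is at least $(M_r^s)^2/2$, and is equivalent to this value when $M_r^s\to0$.

**Lemma 2:** If $\Delta\to\infty$ and $\liminf E_Q\operatorname{err}(X)>q$, then $-\log F(q)\le(1+o(1))\Delta$.

**Proof:** Under $Q$, the sum $\log[2^{mn}Q(X)]=\sum\log(1+M_r^sX_r^s)$ has mean $\Delta$ and variance at most $2\Delta/(1-\theta)^2$. By Chebyshev's inequality, $Q(X)\le2^{-mn}\exp(\Delta+\Delta^{2/3})$ with probability $1-o(1)$. The event $\operatorname{err}(X)\ge q$ has probability at least $E_Q\operatorname{err}(X)-q$, which stays away from zero. So this event contains at least a constant times $2^{mn}\exp(-\Delta-\Delta^{2/3})$ matrices. $\square$

## 3. Bounds on the worst performance of $X\mapsto\operatorname{sgn}(XH)$

Suppose that $X$ has $k$ preserved entries. Only these contribute positive terms to $\langle X,Y\rangle$, so
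$$\sum\sigma_i^4=\langle X,Y\rangle\le\sqrt k\,\|Y\|=\sqrt k\Big(\sum\sigma_i^6\Big)^{1/2}\le\sqrt k\Big(\sum\sigma_i^4\Big)^{3/4}.$$
Since $\sum\sigma_i^2=mn$, it follows that
$$k\ge\Big(\sum\sigma_i^4\Big)^{1/2}\ge mn/\sqrt l. \tag{8}$$

We now show that $k/mn$ can indeed decrease like a power of $l$. Consider
$$C=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\\1&1&1&1\\1&1&1&1\end{pmatrix},\qquad CC^TC=\begin{pmatrix}0&8&8&8\\8&0&8&8\\8&8&0&8\\8&8&8&0\\12&12&12&12\\12&12&12&12\end{pmatrix}.$$
Taking Kronecker powers will make the zeros predominant. Deleting some rows will then turn them into inversions.

The first four rows of $C$ form a Hadamard matrix. Hence, for $d\ge1$, their Kronecker products form a Hadamard matrix of order $4^d$ among the rows of $C^{\otimes d}$. Delete these $4^d$ rows and call the remaining matrix $A$. It has $a=6^d-4^d$ rows and $b=4^d$ columns, and
$$A^TA=(C^TC)^{\otimes d}-4^dI .$$
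Thus $AA^TA+4^dA$ consists of the undeleted rows of $(CC^TC)^{\otimes d}$. It has $20^d-12^d$ nonzero entries. At every other position $AA^TA$ equals $-4^dA$, and the entry is inverted. The fraction of entries of $A$ that are not inverted is therefore at most
$$\frac{5^d-3^d}{6^d-4^d}\le3\,(5/6)^d. \tag{9}$$

To reach arbitrary sizes, assume $l\ge4\cdot36^d$. Repeat $A$ periodically in both directions to obtain an $m\times n$ matrix $\tilde A$, and put $\tilde Y=\tilde A\tilde A^T\tilde A$. The complete copies of $A$ cover all but a fraction $\beta$ of the positions, where
$$\beta\le a/m+b/n\le6^{-d}/2 .$$
Call a position *marked* if it lies in a complete copy, at a place where $AA^TA=-4^dA$. At most a fraction $4(5/6)^d$ of the positions are unmarked.

At a marked position $(r,s)$, consider the sum $\tilde A_r^s\tilde Y_r^s=\sum_{i,j}\tilde A_r^s\tilde A_r^j\tilde A_i^j\tilde A_i^s$. The pairs $(i,j)$ in any one complete copy contribute $-4^d$ in total, and there are $(1-\beta)mn/ab$ such copies. Each remaining pair contributes at most $1$. Hence
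$$\tilde A_r^s\tilde Y_r^s\le mn\,[-(1-\beta)6^{-d}+\beta]\le-6^{-d}mn/3 . \tag{10}$$

For $l\ge144$, choose the largest admissible $d$, so that $36^d>l/144$. Since $(6/5)^{20}>36$, we obtain $4(5/6)^d\le4(144/l)^{1/20}\le6\,l^{-1/20}$. For $l<144$ this last bound exceeds $1$. Together with (8), this proves the following.

**Theorem 3:** For all $m$ and $n$, every $m\times n$ matrix over $U$ has at least a fraction $l^{-1/2}$ of its entries preserved. There is such a matrix in which all but at most a fraction $6\,l^{-1/20}$ of the entries are inverted.

For the particular sizes $m=6^d-4^d$ and $n=4^d$, (9) gives the better bound $3n^{-0.13}$.

## 4. Matrices with more than half of their entries wrong

For a real $m\times n$ matrix $X$, put $V(X)=\frac14\operatorname{tr}[(X^TX)^2]$. The gradient of $V$ is $Y$. The function $V$ is convex, since $4V$ is the fourth power of the Schatten norm $(\sum\sigma_i^4)^{1/4}$.

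For $D\ne0$, the function $\psi(t)=V(X+tD)$ is thus a convex quartic polynomial with leading coefficient $V(D)>0$. So $\psi''(t)\ge12V(D)(t-t_0)^2$ for some real $t_0$. Taylor's formula and the inequality $\int_0^1(1-t)(t-t_0)^2dt\ge1/36$ give
$$V(X+D)\ge V(X)+\langle Y,D\rangle+V(D)/3 . \tag{11}$$

Now let $X$ be a matrix over $U$, and let $S(X)$ be the set of its preserved positions. Let $X'\ne X$ be another matrix over $U$ that agrees with $X$ on $S(X)$. Each position where they differ contributes $-2X_r^sY_r^s\ge0$ to $\langle Y,X'-X\rangle$. By (11), we have $V(X')>V(X)$.

Associate to $X$ the multilinear polynomial
$$p_X(X')=\prod_{(r,s)\in S(X)}\frac{1+X_r^s\,(X')_r^s}2,$$
which has degree $|S(X)|$. It equals $1$ at $X$. By what precedes, it vanishes at every other matrix $X'$ over $U$ with $V(X')\le V(X)$.

These polynomials are linearly independent. Indeed, given a nontrivial linear combination, choose a matrix with the least value of $V$ among those having a nonzero coefficient. The value of the combination at this matrix is that coefficient. Comparing with the dimension of the space of multilinear polynomials of degree at most $k$, we obtain a bound valid for all sizes.

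**Theorem 4:** For all $m$, $n$ and $k$, the number of $m\times n$ matrices over $U$ with at most $k$ preserved entries does not exceed $\sum_{i\le k}\binom{mn}i$.

In other words, the number of wrong entries is stochastically dominated by the number of heads in $mn$ fair tosses. Although the two means are far apart, the construction of Sec. 3 shows that the upper tails agree on the exponential scale.

**Theorem 5:** Fix $q$ with $1/2<q<1$. For $l\to\infty$, with no condition on $m/n$, the number of $m\times n$ matrices over $U$ satisfying $\operatorname{err}(X)\ge q$ is
$$\exp[mn\mathcal H(q)+o(mn)] .$$

**Proof:** Theorem 4 with $k=\lfloor(1-q)mn\rfloor$ gives the upper bound $\exp[mn\mathcal H(q)]$.

For the lower bound, fix $q'\in(q,1)$ and then $d$ such that $[1-4(5/6)^d]\,q'>q$. Put $\theta=2q'-1$ and consider the law $Q$ with $M=\theta\tilde A$. Each entry of $X$ then agrees with $\tilde A$ with probability $q'$, and $\Delta=mn[\log2-\mathcal H(q')]$.

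Every term of $W_r^s$ in (3) is a product of three different entries, so
$$E_QW_r^s=\theta^3\,[\tilde Y_r^s-(N-1)\tilde A_r^s].$$
Two terms are independent unless they have the same $i$ or the same $j$. The variance of $W_r^s$ is therefore at most $mnN$.

Since $N=o(mn)$, Chebyshev's inequality and (10) show that $\operatorname{sgn}Y_r^s=-\tilde A_r^s$ with probability $1-o(1)$, uniformly over the marked positions. Each marked entry is thus wrong with probability $q'+o(1)$, and $\liminf E_Q\operatorname{err}(X)>q$. Apply Lemma 2 and let $q'$ decrease to $q$. $\square$

## 5. Error fractions below one half

Throughout this section we assume (4). We fix $q\in(q_0,1/2)$ and put
$$z(q)=[\Lambda(q)\,mnN^2]^{1/3}.$$
This number is of order $Nl^{1/3}$. It is large compared with $N$ and small compared with $mn$.

We begin by producing many bad matrices. Fix $q'\in(q,1/2)$, choose $\lambda$ and $t$ satisfying (7) for $q'$, and fix $t'>t$. Define $p$ by
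$$p^3\lambda mn=t'N,$$
so that $p$ is of order $l^{-1/3}$. Let $M$ have all its entries equal to $p$ in the first $\lceil\lambda m\rceil$ rows, called biased, and zero elsewhere. Then
$$\Delta\sim\tfrac12\lambda mnp^2=\tfrac12(\lambda t'^2mnN^2)^{1/3}.$$

Under $Q$, given row $r$ and column $s$, the quantity $W_r^s$ is a sum of independent signs with total variance $(1+o(1))mn$. Its conditional mean is $pR_1R_2$, where
$$R_1=\sum_{j\ne s}X_r^j,\qquad R_2=\sum_{i\le\lceil\lambda m\rceil,\ i\ne r}X_i^s .$$
Since $p^2l\to\infty$, the ratio $R_2/(p\lambda m)$ tends to $1$ in probability. The ratio $R_1/(pn)$ tends to $1$ if row $r$ is biased and to $0$ otherwise. By the central limit theorem, $W_r^s/N$ tends in law to $t'+\nu Z$ in the first case and to $\nu Z$ in the second.

The sign $X_r^s$ is independent of $W_r^s$ and asymptotically uniform. The resulting limit laws of $X_r^sY_r^s/N$ have no atom at zero; for $\nu=0$ this is because $t'>1$. Hence
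$$E_Q\operatorname{err}(X)\to(1-\lambda)q_0+\lambda g(t')\ge q'>q .$$
Applying Lemma 2, and then letting $t'\to t$ and $q'\to q$, we obtain
$$-\log F(q)\le(\tfrac12+o(1))\,z(q). \tag{12}$$

It remains to show that no other mechanism is cheaper. For a constant $K\ge9$, call a singular value *large* if it exceeds $K\sqrt N$. Let $\Sigma_2$ and $\Sigma_6$ be the sums of the squares and of the sixth powers of the large singular values.

**Lemma 6:** (i) For $1\le j\le l$, we have $P(\sigma_j>9\sqrt N)\le e^{-jN}$.

(ii) For every $\eta>0$ there is a $K\ge9$ such that, whenever $z/N\to\infty$, we eventually have $P(\Sigma_2\ge z)\le e^{-(1-\eta)z/2}$.

**Proof:** Let $\mathcal R$ be the set of $m\times n$ matrices of rank at most $j$ and norm $1$. The maximum of $\langle X,D\rangle$ over $D\in\mathcal R$ is $h=(\sigma_1^2+\dots+\sigma_j^2)^{1/2}$. Candès and Plan$^{10}$ show that $\mathcal R$ contains an $\varepsilon$-net with at most $(9/\varepsilon)^{(N+1)j}$ elements. We use $\varepsilon=\gamma/2$ with $0<\gamma\le1/2$.

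A matrix $D$ of rank at most $2j$ satisfies $\langle X,D\rangle\le\sqrt2\,h\|D\|$. Some element $D$ of the net therefore has $\langle X,D\rangle\ge(1-\gamma)h$. For fixed $D$ of norm $1$ and $x>0$, Hoeffding's inequality reads $P(\langle X,D\rangle\ge x)\le e^{-x^2/2}$. The union bound gives
$$P(\sigma_1^2+\dots+\sigma_j^2\ge z)\le(18/\gamma)^{2jN}e^{-(1-\gamma)^2z/2}. \tag{13}$$

For (i), take $\gamma=1/2$ and $z=81jN$.

For (ii), take $j=\min(l,\lceil z/K^2N\rceil)$. If $\Sigma_2\ge z$, the event in (13) occurs: either the first $j$ singular values include all the large ones, or they are all large and $jK^2N\ge z$. Since $jN\le z/K^2+N$, it suffices to choose $\gamma$ small and then $K$ large. $\square$

The next lemma is the main step. It says that the large singular values can hardly ever do more harm than a disturbance of the same norm chosen without knowledge of $X$.

**Lemma 7:** Fix $K\ge9$ and $0<\delta\le1/4$. There is a $c>0$ such that, for $l$ large enough, all but at most a fraction $e^{-cmn}$ of the matrices satisfy
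$$\operatorname{err}(X)\le\Gamma\Big(\frac{\Sigma_6}{mnN^2}\Big)+4\delta . \tag{14}$$

**Proof:** *Decomposition of $Y$.* Let $f$ be the odd function equal to $\min(x,K\sqrt N)^3$ for $x\ge0$. From a singular value decomposition $X=\sum\sigma_iu_iv_i^T$, define
$$B(X)=\frac1N\sum f(\sigma_i)u_iv_i^T,\qquad L(X)=\frac YN-B(X).$$
The rank of $L$ is the number of large singular values, and $\|L\|^2\le\Sigma_6/N^2$. Moreover,
$$\|B(X)\|^2\le K^4mn,\qquad\|B(X)-B(X')\|\le3K^2\|X-X'\| . \tag{15}$$

The first inequality follows from $f(x)\le K^2Nx$ for $x\ge0$. For the second, let $\Omega$ and $\Omega'$ be symmetric matrices with orthonormal eigenvectors $w_i$, $w'_j$ and eigenvalues $x_i$, $x'_j$. As $f$ has Lipschitz constant $3K^2N$,
$$\|f(\Omega)-f(\Omega')\|^2=\sum_{i,j}[f(x_i)-f(x'_j)]^2\langle w_i,w'_j\rangle^2\le(3K^2N)^2\|\Omega-\Omega'\|^2 .$$
Apply this to $\Omega=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and to its analogue for $X'$. Since $f$ is odd, $f(\Omega)$ has the same form as $\Omega$, with $NB(X)$ in place of $X$. This proves (15).

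*A fixed disturbance.* Take $\varepsilon$ from Lemma 1. For a real $m\times n$ matrix $D$, let $\phi_x(X,D)$ be the fraction of positions satisfying
$$X_r^s\,[B(X)+D]_r^s\le x .$$
Fix $D$ and put $\mu=\Gamma(\|D\|^2/mn)$. By Lemma 6(i), $B(X)=Y/N$ outside a fraction $e^{-N}$ of the matrices. Lemma 1 and the concavity of $\Gamma$ then show that the mean of $\phi_{2\varepsilon}(X,D)$ is at most $\mu+\delta$. This holds for all large $l$, uniformly in $D$. Since $\mu+2\delta\le1$, Markov's inequality shows that the set
$$\mathcal A=\{X:\ \phi_{2\varepsilon}(X,D)\le\mu+2\delta\}$$
satisfies $P(\mathcal A)\ge\delta$.

Choose $\zeta>0$ with $\zeta(1+36K^4/\varepsilon^2)\le\delta$. Suppose that $X$ differs from some $X'\in\mathcal A$ in at most $\zeta mn$ positions. By (15), $B(X)$ and $B(X')$ differ by more than $\varepsilon$ in at most $36K^4\zeta mn/\varepsilon^2$ positions. Hence $\phi_\varepsilon(X,D)\le\phi_{2\varepsilon}(X',D)+\delta\le\mu+3\delta$.

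The bounded differences inequality$^{11}$, applied to both tails of the Hamming distance to $\mathcal A$, gives
$$P(\mathcal A)\,P[\operatorname{dist}(X,\mathcal A)\ge\zeta mn]\le e^{-\zeta^2mn}.$$
For every fixed $D$ we thus have
$$P\big[\phi_\varepsilon(X,D)>\Gamma(\|D\|^2/mn)+3\delta\big]\le\delta^{-1}e^{-\zeta^2mn}. \tag{16}$$

*Rounding.* Choose a positive multiple $T$ of $\varepsilon$ with $K^4/T^2\le\delta$. Form $\bar L$ by truncating each entry of $L$ to $[-T,T]$ and rounding it towards zero to a multiple of $\varepsilon$. Then $\|\bar L\|\le\|L\|$.

Consider a wrong entry with $|B_r^s|\le T$. If $|L_r^s|\le T$, then $X_r^s(B+\bar L)_r^s\le\varepsilon$. If $|L_r^s|>T$, the entry can only be wrong when $X_r^s\bar L_r^s=-T$, and the same inequality holds. By (15), at most a fraction $\delta$ of the positions have $|B_r^s|>T$. Therefore
$$\operatorname{err}(X)\le\phi_\varepsilon(X,\bar L)+\delta . \tag{17}$$

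*Counting the disturbances.* Fix $0<\rho\le1/4$ and put $j=\lceil\rho l\rceil$. For large $l$ we have $\rho mn\le jN\le4\rho mn$. By Lemma 6(i), $L$ has rank at most $j$ outside a fraction $e^{-\rho mn}$ of the matrices.

A matrix $L$ of rank at most $j$ is the product of an $m\times j$ and a $j\times n$ matrix. Its entries are thus quadratic polynomials in $jN$ variables. The matrix $\bar L$ is determined by the signs of the $\omega mn$ polynomials $L_r^s-i\varepsilon$, where $i$ runs through the $\omega=2T/\varepsilon+1$ integers with $|i|\le T/\varepsilon$.

We use Warren's theorem in the form that allows zero signs$^{12,13}$: a list of $w$ real polynomials of degree at most $d$ in $v\le w$ variables has at most $(8edw/v)^v$ sign patterns. The number of possible matrices $\bar L$ is therefore at most
$$(16e\omega/\rho)^{4\rho mn}.$$
For $\rho$ small enough, this is at most $e^{\zeta^2mn/2}$.

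Apply (16) to each of these matrices, and use (17) and $\|\bar L\|^2\le\Sigma_6/N^2$. We find that (14) fails for at most a fraction $e^{-\rho mn}+\delta^{-1}e^{-\zeta^2mn/2}$ of all $X$. $\square$

Now fix $\eta>0$, take $K$ from Lemma 6(ii), and take $\delta$ with $q-4\delta>q_0$. A matrix that satisfies both (14) and $\operatorname{err}(X)\ge q$ has
$$\Sigma_2^3\ge\Sigma_6\ge z(q-4\delta)^3. \tag{18}$$
For large $l$ it follows that
$$F(q)\le e^{-cmn}+\exp[-(1-\eta)\,z(q-4\delta)/2].$$
The first term is negligible. Letting $\delta$ and $\eta$ tend to zero, we obtain the converse of (12).

**Theorem 8:** Assume (4) and fix $q$ with $q_0<q<1/2$. With $\Lambda$ given by (6),
$$-\log F(q)\sim\tfrac12\left[\Lambda(q)\,mn(m+n)^2\right]^{1/3}.$$

The proof also shows that a typical bad matrix has a single dominant singular value.

**Corollary 9:** Under the same assumptions, let $X$ be uniform among the matrices with $\operatorname{err}(X)\ge q$. Then $\sigma_1^2/z(q)\to1$ and $\sigma_2^2/z(q)\to0$ in probability.

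**Proof:** Fix $0<\eta<1$ and write $z=z(q)$. For a suitable $K$, Lemma 6(ii) and Theorem 8 give $P[\Sigma_2\ge(1+\eta)z]=o(F(q))$. By Lemma 7 and (18), almost all the matrices considered also satisfy $\Sigma_6\ge(1-\eta)z^3$. Since $\Sigma_6\le\sigma_1^4\Sigma_2$, almost all of them have $(1-\eta)z\le\sigma_1^2\le(1+\eta)z$, and then $\sigma_2^2\le\max(2\eta z,K^2N)$. $\square$

Two cases of Theorem 8 are worth writing out. If $m\to\infty$ and $m=o(n)$, which includes the capacity scale $n/\log n$ of McEliece et al.$^2$, then $\Lambda(q)=2q$ and
$$-\log F(q)\sim n\,(qm/4)^{1/3},\qquad0<q<1/2 .$$
If $m=n$, numerical evaluation gives $q_0=\Phi(-2)\approx0.0228$, $t_*\approx0.75$ and $q_*\approx0.155$. For $q_0<q\le q_*$ we then have
$$-\log F(q)\sim c\,(q-q_0)^{1/3}n^{4/3},\qquad c\approx1.29 .$$
Below $q_*$, the optimal rate is reached by biasing only a fraction $(q-q_0)/(q_*-q_0)$ of the stored words towards a common word. Above $q_*$, it is reached by biasing all of them.

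## 6. Conclusion

Under (4), we have determined the leading term of $\log F(q)$ for every fixed $q\in(q_0,1)$ other than $1/2$. The value $q=1/2$ remains open. So does the best exponent in Theorem 3, which we have only placed between $1/20$ and $1/2$.

The rule is often used with $H^*=H+(k-m)I$ in place of $H$, where $0\le k\le m$. The choice $k=0$ is Hopfield's$^1$. Our results carry over as follows.

If $m=O(n)$, Theorem 8 holds for $H^*$ with $m+n$ replaced by $N^*=k+n$, both in (4) and in the conclusion. Indeed, the coefficient in (3) becomes $N^*-1$. In Lemma 7 one uses $[NB+(k-m)X]/N^*$ and $NL/N^*$ in place of $B$ and $L$, which changes the constants in (15) by bounded factors. The only new case is $\nu^2\ge1/3$. There $G$ is concave, and one takes $t_*=0$ and $\Gamma=G$.

If $m=o(n)$, Theorem 5 also holds for $H^*$. The proof of the lower bound is unchanged. For the upper bound, note that a wrong entry now satisfies $X_r^sY_r^s\le m$. Changing $d\ge2m^2$ wrong entries gives $\langle Y,D\rangle\ge-2md$ and $V(D)\ge4d^2/m$ in (11), so $V$ still increases. The bound of Theorem 4 thus applies to any family with mutual Hamming distances at least $2m^2$. Passing to a maximal subfamily of this kind loses only a factor $e^{o(mn)}$.

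On the other hand, the lower bound in Theorem 3 depends on the diagonal. Take a Hadamard matrix of order $n\ge4$ whose first row consists of ones, and repeat this row once. For $k=0$ the rule sends each of the other rows to its negative, so that only a fraction $2/(n+1)$ of the entries is preserved.
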